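\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}

\begin{document}

\title{End-to-end Delay in the Decoupled Model of Buffer-Limited MANETs: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of the delay formulas of Liu, Sheng, Xu, Li and Jiang for two-hop relay mobile ad hoc networks (MANETs) with a limited shared relay buffer. We work in the decoupled queuing model used in their derivation, where a source queue and a relay buffer interact only through average rates. In this model we prove the formulas for every network size, every buffer size and every packet generating rate below the throughput capacity. One balance identity gives the mean content of both buffers and the stability of the source queue, and Little's law then gives the delays. The same identity removes the ratio of sums from the end-to-end (E2E) delay formula. Finally, we show that the decoupling cannot be dropped: as an exact statement about the physical network, the E2E formula fails under slow mobility, and it fails near capacity in a three-node network with i.i.d.\ mobility.
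\end{abstract}

\section{Introduction}

In a mobile ad hoc network (MANET) with two-hop relay routing \cite{GT}, a packet either reaches its destination directly or is carried there by one relay. Its end-to-end (E2E) delay is thus made up of a stay in the source queue and, possibly, a stay in a relay buffer. Neely and Modiano \cite{NM} computed the mean delay under i.i.d.\ mobility when buffers are unlimited. Herdtner and Chong \cite{HC} studied the throughput that is lost when relay storage is limited.

Regarding the delay with a limited shared relay buffer, Liu \emph{et al.} obtained explicit formulas in \cite[Theorem~1]{Source}; see also \cite{Conf}, and \cite{Cap} for the throughput capacity. Their derivation describes the relay buffer by a quasi-birth-and-death process and collapses it to a one-dimensional chain. The transition probabilities of that chain come from counting buffer configurations by their number of nonempty queues, the configurations of each size being taken as equally likely. An absorbing Markov chain then follows a tagged packet. The later treatment \cite{General}, which also allows a limited source buffer, starts directly from the one-dimensional chain, but it keeps the same transition probabilities and the tagged-packet analysis.

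These derivations reduce the state of the relay buffer before solving for its distribution. However, the unreduced vector of queue lengths is easier to handle, because adding a packet to any queue multiplies its stationary probability by the same constant. The contributions of this paper follow from this fact.

\begin{itemize}
\item We prove both formulas of \cite[Theorem~1]{Source}, over their whole parameter range, in the decoupled model on which the original derivation rests (Section~\ref{sec:model}). The proof applies one elementary lemma to the source queue and to the relay buffer, and then uses Little's law. It needs no collapsed chain, binomial summation, absorbing chain or quoted queue-length formula.

\item In the same model, the lemma also shows that the fixed-point equation for the overflow probability has a solution and that the source queue is stable below capacity. It further gives a shorter expression for the E2E delay.

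\item The theorem in \cite{Source} is worded as an exact result for the physical network, under any mobility model with uniform stationary locations. We do not prove that reading, because it is false. We give two counterexamples, one of them with i.i.d.\ mobility.
\end{itemize}

The tools are classical. The product form for a completely shared buffer is given, in continuous time, by Kamoun and Kleinrock \cite{KK}, and is an instance of the truncation of a reversible process \cite{Kelly}. Computing a mean by removing one packet is the basic step of mean value analysis \cite{RL}. Our contribution is to reduce the delay theorem to these two observations, both of which are proved below.

Section~\ref{sec:prelim} fixes the model. Sections~\ref{sec:relay} and~\ref{sec:delay}, together with Appendix~\ref{app:stable}, contain the whole proof. Section~\ref{sec:cases} presents the counterexamples, and Section~\ref{sec:conclusion} concludes.

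\section{Preliminaries}\label{sec:prelim}

In this section we recall the network of \cite{Source}, define the delays, and state the queuing model in which they are computed.

\subsection{Basic Assumptions}

Time is slotted and there are $n\ge3$ nodes. Each node is the source of one flow and the destination of another, and one transmission carries one packet. At the end of each slot, each source independently generates a packet with probability $\lambda>0$. The node trajectories are independent and identically distributed, and each is stationary and ergodic with uniform marginal distribution.

\subsection{Buffer Constraint and Routing Scheme}

A node keeps its own packets in an unlimited source queue. It also keeps $k=n-2$ relay queues, one for each flow that it can relay, which together hold at most $B$ packets, $1\le B<\infty$. All queues are first-in-first-out.

A node that obtains the channel attempts a source-to-destination (S-D) transmission if its destination is in range. Otherwise it picks a random neighbor, if there is one, and tosses a fair coin between a source-to-relay (S-R) and a relay-to-destination (R-D) attempt. A handshake cancels an S-R attempt if the receiver's relay buffer is full, so no packet is lost. The per-slot probabilities of the three attempts are $p_{sd}$, $p_{sr}$ and $p_{rd}$. We write
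\[
p=p_{sr}=p_{rd}>0,\qquad\text{so that}\quad p_{sd}+2p\le1 .
\]

\subsection{Definitions}

\textbf{Delays}: The queuing delay $Q$ of a packet runs from its generation until it becomes the head-of-line (HoL) packet of the source queue. The delivery delay $D$ runs from then until it reaches its destination. The E2E delay is $T=Q+D$. Their expectations are steady-state means, that is, long-run averages over packets.

\textbf{Little's law} \cite{Little,Stidham}: If packets enter a system at long-run rate $a>0$ and stay $w<\infty$ slots on average, then the time-average number present at the start of a slot is $aw$. If the system is a positive recurrent Markov chain with an empty state and finite mean content, then $w$ exists and is finite. In that case both sides simply count the packet-slots between visits to the empty state.

\subsection{The Decoupled Model}\label{sec:model}

Let $p_o\in[0,1)$ denote the relay-buffer overflow probability, and put
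\begin{equation}\label{eq:mus}
\mu_s=p_{sd}+p(1-p_o),\qquad \rho_s=\lambda/\mu_s .
\end{equation}
The decoupled model consists of the following three rules.

\textbf{(M.i) Source queue.} In each slot, independently of the past and of packet generation, the HoL packet (if any) is delivered with probability $p_{sd}$, is handed to a relay with probability $p(1-p_o)$, and otherwise stays.

\textbf{(M.ii) Relay buffer.} In each slot at most one packet enters or leaves. Given the past, each relay queue gains a packet with probability $\rho_sp/k$ if the buffer is not full, and loses a packet with probability $p/k$ if that queue is not empty. A packet handed to a relay has the steady-state sojourn time of the packets admitted to this buffer.

\textbf{(M.iii) Consistency.} The stationary probability that the buffer in (M.ii) is full equals $p_o$.

These rules are the ones used in \cite{Source}. Rule (M.i) is the Bernoulli/Bernoulli queue of its Section~III-A. Rule (M.ii) collects the transition rules of its Section~III-A, its Appendix~A and the proof of its Theorem~1. Rule (M.iii) is its fixed-point equation~(9). Unlike \cite{Source}, we do not take the configurations of a given size to be equally likely without proof.

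\section{Relay Buffer Analysis}\label{sec:relay}

In this section we prove the one lemma on which the analysis rests and apply it to the relay buffer.

\subsection{A Balance Identity}

For $x\in\{0,1,\dots\}^k$ write $|x|=x_1+\dots+x_k$, and let $e_j$ be the $j$th unit vector. For $r>0$, let $\pi_r$ be the probability distribution
\[
\pi_r(x)\propto r^{|x|}\quad\text{on}\quad\Omega=\{x:|x|\le B\}.
\]
In the next lemma $k\ge1$ is arbitrary, and $B=\infty$ is allowed when $r<1$.

\begin{lemma}\label{lem:balance}
(a) Let a Markov chain on $\Omega$ move from $x$ to $x+e_j$ with probability $rb$, and back with probability $b>0$, for all $|x|<B$ and all $j$, and let it have no other moves. Then it is positive recurrent with stationary distribution $\pi_r$.

(b) If $X$ has distribution $\pi_r$ and $L=|X|$, then
\begin{equation}\label{eq:key}
\E\{L\}=r\,\E\{(L+k)\ind_{L<B}\}.
\end{equation}
\end{lemma}

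\begin{IEEEproof}
For $|x|<B$ we have $\pi_r(x+e_j)=r\pi_r(x)$. This is detailed balance for the irreducible chain in (a). It also gives
\[
\E\{X_j\}=\!\sum_{|x|<B}\!(x_j+1)\,\pi_r(x+e_j)
=r\,\E\{(X_j+1)\ind_{L<B}\},
\]
and summing over $j$ proves (b).
\end{IEEEproof}

\subsection{Overflow Probability and Mean Occupancy}

By Lemma~\ref{lem:balance}(a) with $b=p/k$, the relay queue lengths in (M.ii) have stationary distribution $\pi_{\rho_s}$. There are $\mathrm{C}_i=\binom{n-3+i}{i}$ vectors with $|x|=i$, so the occupancy $L$ equals $i$ with probability proportional to $\mathrm{C}_i\rho_s^i$. Hence (M.iii) reads
\begin{equation}\label{eq:rop}
p_o=\frac{\mathrm{C}_B\rho_s^B}{\sum_{i=0}^{B}\mathrm{C}_i\rho_s^i},
\end{equation}
and the conditional mean $\E\{L\mid L<B\}$ is
\begin{equation}\label{eq:psi}
\Psi_{n,B,\lambda}=\frac{\sum_{i=0}^{B-1}i\,\mathrm{C}_i\rho_s^i}{\sum_{i=0}^{B-1}\mathrm{C}_i\rho_s^i}.
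\end{equation}
In this notation, (\ref{eq:key}) states that
\begin{equation}\label{eq:EL}
\E\{L\}=\rho_s(1-p_o)(n-2+\Psi_{n,B,\lambda}).
\end{equation}

\section{Delay Analysis}\label{sec:delay}

We now turn mean contents into mean delays. The range of $\lambda$ is set by the throughput capacity of \cite{Source},
\begin{equation}\label{eq:mu}
\mu=p_{sd}+p\,\frac{B}{n-2+B}.
\end{equation}
All that we need to know about $\mu$ is the following consequence of (\ref{eq:key}).

\begin{lemma}\label{lem:stable}
If $0<\lambda<\mu$, then equations (\ref{eq:mus}) and (\ref{eq:rop}) have a solution, and every solution satisfies $\lambda<\mu_s$.
\end{lemma}

\begin{IEEEproof}
The proof is in Appendix~\ref{app:stable}.
\end{IEEEproof}

\subsection{Queuing Delay}

Let $\lambda<\mu$, and let $Y$ be the length of the source queue after the transmission of a slot and before the packet generation that ends it. From one slot to the next, $Y$ goes up by one with probability $\lambda(1-\mu_s)$ and, if positive, goes down by one with probability $\mu_s(1-\lambda)$. The ratio $r$ of these probabilities is less than $1$ by Lemma~\ref{lem:stable}. Lemma~\ref{lem:balance} with $k=1$ and $B=\infty$ therefore gives
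\[
\E\{Y\}=\frac{r}{1-r}=\frac{\lambda(1-\mu_s)}{\mu_s-\lambda}.
\]
At the start of a slot the mean length is $\E\{Y\}+\lambda$. By Little's law, the mean time in the source queue is $\E\{Y\}/\lambda+1=(1-\lambda)/(\mu_s-\lambda)$. The part spent as HoL packet is geometric with mean $1/\mu_s$, so
\begin{equation}\label{eq:Q}
\E\{Q\}=\frac{1-\lambda}{\mu_s-\lambda}-\frac1{\mu_s}.
\end{equation}

\subsection{Delivery Delay and End-to-end Delay}

\begin{theorem}\label{thm:main}
(\textbf{Main result}; \cite[Theorem~1]{Source}) Let $n\ge3$, $1\le B<\infty$ and $0<\lambda<\mu$. In the decoupled model (M.i)--(M.iii),
\begin{align}
\E\{D\}&=\frac{1+(n-2+\Psi_{n,B,\lambda})(1-p_o)}{\mu_s},\label{eq:D}\\
\E\{T\}&=\frac{1-\lambda}{\mu_s-\lambda}+\frac{(n-2+\Psi_{n,B,\lambda})(1-p_o)}{\mu_s}.\label{eq:T}
\end{align}
\end{theorem}

\begin{IEEEproof}
A fraction $\theta=p(1-p_o)/\mu_s$ of the packets is relayed. The relay buffer admits packets at rate $\rho_sp(1-p_o)=\lambda\theta$, so by Little's law a relayed packet stays there $\E\{L\}/(\lambda\theta)$ slots on average. Adding the time spent as HoL packet, we get
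\begin{equation}\label{eq:DL}
\E\{D\}=\frac1{\mu_s}+\frac{\E\{L\}}{\lambda}.
\end{equation}
Substituting (\ref{eq:EL}) gives (\ref{eq:D}), and adding (\ref{eq:Q}) gives (\ref{eq:T}).
\end{IEEEproof}

The proof of the main result is now complete. Identity (\ref{eq:key}) also allows $\Psi_{n,B,\lambda}$ to be eliminated.

\begin{corollary}\label{cor:closed}
Under the assumptions of Theorem~\ref{thm:main},
\begin{equation}\label{eq:closed}
\E\{T\}=\frac{n-1-\lambda-(n-2+B)\,p_o}{\mu_s-\lambda}.
\end{equation}
\end{corollary}

\begin{IEEEproof}
Since $L=B$ with probability $p_o$, (\ref{eq:key}) can be written as $\E\{L\}=\rho_s\bigl(\E\{L\}+k-(k+B)p_o\bigr)$. Thus
\[
\frac{\E\{L\}}{\lambda}=\frac{k-(k+B)p_o}{\mu_s-\lambda},
\]
and (\ref{eq:closed}) follows from (\ref{eq:Q}) and (\ref{eq:DL}).
\end{IEEEproof}

\begin{remark}
Formula (\ref{eq:closed}) shows how a limited buffer changes the unlimited-buffer delay $(n-1-\lambda)/(p_{sd}+p-\lambda)$ of \cite{NM}. The service rate drops by $p\,p_o$, and the numerator drops by $(n-2+B)p_o$.
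\end{remark}

\begin{remark}
Theorem~\ref{thm:main} was proved for every solution of (\ref{eq:mus}) and (\ref{eq:rop}), so it does not depend on uniqueness. The solution is in fact unique, as shown at the end of Appendix~\ref{app:stable}.
\end{remark}

\section{Case Studies}\label{sec:cases}

This section is not part of the proof of Theorem~\ref{thm:main}. It explains why the theorem has to be stated for the decoupled model.

We take the first case study of \cite{Source}, the network with local scheduling (LS-MAC). The area is divided into $m\times m$ equal cells, with $m\ge2$, and nodes communicate only within a cell. In each slot, every occupied cell gives the channel to one of its nodes, chosen uniformly at random. Let $T^*$ denote the right-hand side of (\ref{eq:T}).

\begin{proposition}\label{prop:false}
Consider the physical network with LS-MAC.

(a) For any $n\ge3$, $B\ge1$ and $0<\lambda<\mu$, there are mobility models satisfying the basic assumptions that all have the same $T^*$ and have arbitrarily large mean E2E delay.

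(b) For $n=3$, $B=1$ and i.i.d.\ mobility, the mean E2E delay exceeds $T^*$ for all $\lambda<\mu$ sufficiently close to $\mu$.
\end{proposition}

\begin{IEEEproof}
The proof is in Appendix~\ref{app:false}.
\end{IEEEproof}

Part (a) shows that the one-slot distribution of the locations does not determine the delay. Part (b) shows that independence between slots does not restore exactness, since the state of a relay buffer is itself correlated over time. Neither part conflicts with the close numerical agreement reported in \cite{Source} for the networks simulated there.

\section{Conclusion}\label{sec:conclusion}

In the decoupled model of a buffer-limited two-hop relay MANET, the delay formulas of \cite{Source} follow from the relation $\pi_r(x+e_j)=r\pi_r(x)$ and Little's law. The same relation gives stability below capacity and the shorter formula (\ref{eq:closed}). For the physical network the E2E formula is in general only an approximation. Bounding its error for large networks with i.i.d.\ mobility is a natural next problem, which we have not addressed.

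\appendices

\section{Proof of Lemma~\ref{lem:stable}}\label{app:stable}

For $r>0$, let $L=|X|$ with $X$ distributed as $\pi_r$, and put
\[
q(r)=\Pr\{L<B\},\qquad h(r)=r\bigl(p_{sd}+p\,q(r)\bigr).
\]
The solutions of (\ref{eq:mus}) and (\ref{eq:rop}) correspond to the roots of $h(r)=\lambda$, through $\rho_s=r$ and $p_o=1-q(r)$. If $r\ge1$, then (\ref{eq:key}) gives
\begin{align*}
B&=\E\{L\}+\E\{B-L\}\\
&=\E\bigl\{\bigl(r(L+k)+B-L\bigr)\ind_{L<B}\bigr\}\le r(k+B)\,q(r),
\end{align*}
so $h(r)\ge\mu>\lambda$. Since $h$ is continuous and $h(0+)=0$, a root exists, and every root is less than $1$. This proves the lemma.

For uniqueness, note that $rq(r)=\E\{g(L)\}$, where $g(0)=0$ and $g(i)=\mathrm{C}_{i-1}/\mathrm{C}_i=i/(k-1+i)$ for $i\ge1$. The derivative of this expectation in $r$ is $\operatorname{Cov}(g(L),L)/r$. It is positive because $g$ is nondecreasing and not constant on $\{0,\dots,B\}$. Hence $h$ is strictly increasing.

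\section{Proof of Proposition~\ref{prop:false}}\label{app:false}

\emph{Part (a).} In each slot, let every node independently redraw its position uniformly with probability $\varepsilon>0$, and otherwise stay where it is. Started from uniform positions, this model satisfies the basic assumptions. The probabilities $p_{sd}$ and $p$, and hence $T^*$, do not depend on $\varepsilon$.

With probability $1-m^{-2}$, a packet is generated while its source and destination are in different cells. It then cannot be delivered until some node redraws its position, which takes at least $1/(n\varepsilon)$ slots on average. The mean delay is thus at least $(1-m^{-2})/(n\varepsilon)$, which is unbounded as $\varepsilon\to0$.

\emph{Part (b).} Here $\mu=p_{sd}+p/2$. At most one cell contains two or more nodes, so at most one of the three nodes makes an attempt in a slot, and $\mu\le p_{sd}+2p\le1/3$. Put $\delta=\mu-\lambda$ and $s=p_{sd}+p/4$.

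We first evaluate $T^*$. Since $p_o=\rho_s/(1+\rho_s)$, we have
\[
\delta=(1-\rho_s)\Bigl(p_{sd}+\frac{p}{2(1+\rho_s)}\Bigr).
\]
As $\lambda\uparrow\mu$, it follows that $\rho_s\to1$ and $\delta/(1-\rho_s)\to s$. Moreover, $\lambda T^*=\rho_s(1-\lambda)/(1-\rho_s)+p_o$. Therefore
\begin{equation}\label{eq:predicted}
\lim_{\lambda\uparrow\mu}\delta\lambda T^*=s(1-\mu).
\end{equation}

We next bound the true delay. Fix a flow. Its only relay is the third node, which relays no other flow. Let $N_t$ and $L_t\in\{0,1\}$ be the contents of its source queue and relay buffer at the start of slot $t$, and let $A_t\in\{0,1\}$ be the number of packets generated at the end of that slot. Define $\sigma_t$ as follows:
\begin{itemize}
\item $\sigma_t=1$ if the source makes an S-D attempt;
\item $\sigma_t=1/2$ if $L_t=0$ and the source makes an S-R attempt, or if $L_t=1$ and the relay makes an R-D attempt;
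\item $\sigma_t=0$ otherwise.
\end{itemize}
Attempts are counted whether or not a packet is available. Whatever the past, the first two cases have probabilities $p_{sd}$ and $p$. So the $\sigma_t$ are i.i.d., independent of the $A_t$, with mean $\mu$ and second moment $s$.

The transmission in slot $t$ lowers $N_t+L_t/2$ by at most $\sigma_t$. By induction, $N_t+L_t/2\ge W_t$, where
\[
W_0=0,\qquad W_{t+1}=(W_t+\xi_t)^+,\qquad \xi_t=A_t-\sigma_t .
\]
The increments are i.i.d.\ and bounded, with mean $-\delta<0$. Such a reflected random walk has a stationary version $W$ with finite second moment, and its time average converges to $\E\{W\}$ \cite{Asmussen}.

We use Kingman's moment argument \cite{Kingman}. Let $U=(W+\xi)^-\in[0,1]$, so that $(W+\xi)^+-U=W+\xi$ and $(W+\xi)^+U=0$. Taking first and second moments gives $\E\{U\}=\delta$ and
\[
2\delta\,\E\{W\}=\E\{\xi^2\}-\E\{U^2\}\ge\lambda-2\lambda\mu+s-\delta .
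\]
If the true mean delay $\overline T$ is finite, Little's law gives $\lambda\overline T\ge\E\{W\}$, and this inequality is trivial otherwise. Hence
\[
\liminf_{\lambda\uparrow\mu}\delta\lambda\overline T\ge\frac{\mu+s-2\mu^2}{2}
=s(1-\mu)+\frac{p(1-2\mu)}{8}.
\]
The last term is positive, so comparison with (\ref{eq:predicted}) proves (b).

\end{document}
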